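# Dynamic Programming Subject to Total Variation Distance Ambiguity with Unknown Radii

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much a controller can lose when it knows a nominal Markov control model, but not the radii of the total variation balls around its transition kernels. A single strategy is compared, for all sequences of stage radii at once, with the minimax pay-off of a controller that is told the sequence in advance. States and actions are finite, costs are non-negative, and the balls contain singular measures.

First, for time-invariant discounted models without terminal cost, we construct a deterministic strategy whose worst-case cost is at most 63 times the minimax pay-off, for every sequence of radii. Second, for arbitrary time-varying models with $n$ stages, we obtain the factor $O(\log^2 n)$, and $O(\log n)$ when the nominal dynamics are deterministic. Third, we give time-varying models with deterministic nominal dynamics in which every strategy, randomized or not, loses a factor of order $\log n/\log\log n$. Finally, examples show that stationary strategies do not suffice, and that no bound of this kind survives if singular measures are excluded or the nominal model is not Markov.

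## 1. Introduction

Minimax dynamic programming protects a controller against errors in the transition law of the controlled process [5, 10]. In the formulation of Tzortzis, Charalambous and Charalambous [14], the true conditional distribution at stage $t$ lies within total variation distance $R_t$ of a nominal one. It may depend on the whole past, and it may be singular with respect to the nominal distribution. The radii are data of the problem. The optimal strategy changes with them, and the machine replacement example in [14] leaves the user to select a radius from a plot. Yet the radii describe when and by how much the model is wrong, which is seldom known.

We therefore ask: *is there one strategy that is nearly minimax for every sequence of radii?* The comparison is demanding. The ambiguity classes are not ordered by inclusion. They include all $2^{n-1}$ patterns in which the model is exact at some stages and worthless at the others, and the benchmark knows the pattern beforehand. Our controller sees one trajectory and cannot in general tell a model error from bad luck. Nevertheless, it loses only an absolute constant factor in time-invariant models, and only a polylogarithmic factor in general.

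Earlier work treats related questions. Xu and Mannor [17] trade nominal against worst-case performance for a given uncertainty set. Mannor, Mebel and Xu [9] bound the number of deviations by a known budget. Ruan et al. [12] replace the radius by a performance target. Benyamine et al. [2] study optimality that is uniform in the initial distribution, for a fixed ambiguity set. Closest in spirit is reinforcement learning with an unknown amount of corruption [6, 16] or an unknown set of adversarial stages [13]. Those results are additive regret bounds over repeated episodes, and they grow with the size of the model. We know of no published multiplicative comparison with the minimax pay-off that holds for all sequences of radii.

Several of our tools are borrowed. Doubling against an unknown horizon comes from online capital investment and multislope ski rental [1, 3, 8]. Recursion (2.1) is that of the contamination model [15]. The counters of Section 3.2 are variants of Page's cumulative sums [11]. The random descent of a tree in Section 4.1 resembles the lower bound for online facility location [4]. The main difficulty here is that model errors are unobserved, recur, and are chosen adaptively.

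Section 1.1 states the problem and the results. Section 2 bounds the minimax pay-off from below. Section 3 constructs the strategies, and Section 4 gives the lower bounds.

### 1.1. Discussion on the Main Results

#### 1.1.1. The Markov Control Model

There are $n\ge2$ stages $t=0,\dots,n-1$. The model consists of finite state spaces $\mathcal X_t$, finite non-empty action sets $\mathcal U_t(x)$, costs $f_t(x,u)\ge0$, and nominal kernels $Q^o_t(\cdot|x,u)$ on $\mathcal X_t$ for $1\le t<n$. The initial state $x_0$ is fixed. A discount factor is absorbed into $f_t$, and a terminal cost counts as a last stage. The model is *time-invariant* if the spaces and kernels do not depend on $t$ and $f_t=\alpha^tf$ with $0<\alpha\le1$.

We write $Q^o_{t+1}\varphi$ for the nominal expectation of $\varphi(x_{t+1})$ given $(x_t,u_t)$. Value functions indexed by $n$ are zero.

For $R=(R_1,\dots,R_{n-1})\in[0,2]^{n-1}$, let $\mathbf B_R$ be the set of history-dependent kernels $Q$ with
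$$\|Q_t(\cdot|x^{t-1},u^{t-1})-Q^o_t(\cdot|x_{t-1},u_{t-1})\|_{TV}\le R_t$$
for all stages and histories. As in [14], $\|\cdot\|_{TV}$ is the $\ell_1$ distance. For a randomized feedback strategy $\pi$, put
$$J(\pi,Q)=\mathbb E\sum_{t=0}^{n-1}f_t(x_t,u_t),\qquad J^R(\pi)=\sup_{Q\in\mathbf B_R}J(\pi,Q),\qquad V^R=\inf_\pi J^R(\pi).$$
Thus $V^R$ is the minimax pay-off and $V^0$ is the nominal optimum.

**Definition 1.1.** The *price of unknown radii* is the infimum of those $C$ for which some strategy $\pi$ satisfies $J^R(\pi)\le C\,V^R$ for all $R$.

#### 1.1.2. The Price of Unknown Radii

Let $v(s,x;T)$ be the optimal nominal cost of the stages in $[s,T)$, starting from $x_s=x$. An action attaining the minimum in the recursion for $v(s,x;T)$ is called *$T$-optimal*. Define
$$c(s,T)=\max_xv(s,x;T),\qquad \bar c(s,T)=\max_{s\le t\le T}c(t,T).$$
The function $c$ is non-decreasing in $T$, and $c(s,T)\le c(s,t)+c(t,T)$ for $s\le t\le T$. Hence $\bar c$ is subadditive in the same sense, and it is monotone under inclusion of intervals. We write $\bar c(I)$ when $I=[s,T)$.

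The *window ratio* is the least $K\in[1,\infty]$ with $\bar c(s,T)\le Kc(s,T)$ for all $1\le s\le T\le n$. It measures how much worse a late start can be than an early one.

With $d=\lfloor\log_2n\rfloor+1$, our bounds on the price are as follows.

| Class of models | Upper bound | Lower bound for some model |
|---|---|---|
| Time-invariant (finite horizon, or infinite with $\alpha<1$) | $63$ | |
| Window ratio at most an integer $K\ge3$ | $63K$ | $(K-1)/5$ |
| $n$ stages, deterministic nominal kernels | $12d+25$ | $(\frac1{10}-o(1))\frac{\ln n}{\ln\ln n}$ |
| $n$ stages, arbitrary | $80d^2$ | $(\frac1{10}-o(1))\frac{\ln n}{\ln\ln n}$ |

The upper bounds are attained by deterministic strategies and do not depend on the number of states or actions. The lower bounds hold for randomized strategies.

## 2. Maximization with Known Radii

Fix $R$, and put $\varepsilon_t=R_t/2$ and $\varepsilon_n=0$. Define $w_n=0$ and
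$$w_t(x)=\min_{u}\big\{f_t(x,u)+(1-\varepsilon_{t+1})Q^o_{t+1}w_{t+1}\big\},\tag{2.1}$$
$$M_t=\max_xw_t(x),\qquad\gamma_t=\varepsilon_tM_t,\qquad\Gamma=\sum_{t=1}^n\gamma_t.$$
These quantities appear only in the analysis. Our strategies do not know them.

**Lemma 2.1.** *The following hold.*

1) $V^R\ge\max(V^0,\Gamma)$.

2) $\min_u\{f_t(x,u)+Q^o_{t+1}w_{t+1}\}\le w_t(x)+\gamma_{t+1}$.

3) $c(s,T)\le M_s+\sum_{s<t\le T}\gamma_t$.

*Proof.* 1) The nominal kernels belong to $\mathbf B_R$. So do the kernels $(1-\varepsilon_t)Q_t^o+\varepsilon_t\delta_{z_t}$, where $z_t$ maximizes $w_t$. Under the latter, ordinary backward induction gives the optimal cost-to-go $w_t+\sum_{s>t}\gamma_s$. Hence $V^R\ge w_0(x_0)+\Gamma$.

2) Use the minimizer in (2.1) and $Q^o_{t+1}w_{t+1}\le M_{t+1}$.

3) Part 2 and backward induction from $T$ give $v(s,x;T)\le w_s(x)+\sum_{s<t\le T}\gamma_t$. ∎

Singular measures enter in part 1, where nature sends mass to a state that the nominal kernel may never reach.

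Now fix a deterministic strategy and true kernels $Q$. Let $\rho_t=\frac12\|Q_t-Q_t^o\|_{TV}$, evaluated at the realized history, and let $\rho_n=0$. In Sections 2 and 3 we assume only that
$$\mathbb E\rho_t\le\varepsilon_t\quad\text{for all }t.\tag{2.2}$$
This holds whenever $Q\in\mathbf B_R$.

After $x_t$ is drawn, *mark* stage $t\ge1$ with probability $(1-Q_t^o(x_t)/Q_t(x_t))^+$. The controller does not see the marks. Let $\mathcal F_t$ be generated by the states and marks up to stage $t$. Given $\mathcal F_t$, stage $t+1$ is marked with probability $\rho_{t+1}$. For every $\varphi\ge0$,
$$\mathbb E\big[\varphi(x_{t+1})\mathbf 1\{t+1\text{ unmarked}\}\,\big|\,\mathcal F_t\big]\le Q^o_{t+1}\varphi,\tag{2.3}$$
$$\mathbb E[\varphi(x_{t+1})|\mathcal F_t]\le Q^o_{t+1}\varphi+\rho_{t+1}\max\varphi.\tag{2.4}$$
Inequality (2.4) is the upper-bound half of the oscillator formula of [14], and it is all we use of that formula.

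Let $\tau_1<\tau_2<\cdots$ be the marked stages, followed by $n$. Sums over $i$ below run over the marked stages.

**Lemma 2.2.** *The following hold.*

1) $\mathbb E\sum_ic(\tau_i,\tau_{i+1})\le2\Gamma$.

2) *Let $\Omega_s\supseteq\Omega_{s+1}\supseteq\cdots$ be events with $\Omega_t\in\mathcal F_t$. Suppose that on $\Omega_t$ the controller proposes a $T$-optimal action $\tilde u_t$. Suppose also that on $\Omega_{t+1}$ this action is applied and stage $t+1$ is unmarked. Then*
$$\mathbb E\Big[\sum_{t=s}^{T-1}\mathbf 1_{\Omega_t}f_t(x_t,\tilde u_t)\,\Big|\,\mathcal F_s\Big]\le\mathbf 1_{\Omega_s}v(s,x_s;T).$$

*Proof.* 1) By Lemma 2.1(3), the sum is at most $\sum_iM_{\tau_i}+\Gamma$. By (2.2), $\mathbb E\sum_iM_{\tau_i}\le\Gamma$.

2) By (2.3),
$$\mathbf 1_{\Omega_t}f_t(x_t,\tilde u_t)+\mathbb E[\mathbf 1_{\Omega_{t+1}}v(t+1,x_{t+1};T)|\mathcal F_t]\le\mathbf 1_{\Omega_t}v(t,x_t;T).$$
Sum over $t$. ∎

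## 3. Minimax Stochastic Control with Unknown Radii

For $z>0$, let $\langle z\rangle$ be the least element of $\Theta=\{2^k:k\in\mathbb Z\}$ that is at least $z$. Put $\langle0\rangle=0$.

### 3.1. Time-Invariant Models and Models with Bounded Window Ratio

The first strategy plans with the nominal model over longer and longer horizons. It returns to a short horizon whenever its costs become implausibly large.

**Algorithm 3.1 (Doubling with Restarts).**

*Initial phase.* At stage $t$, propose an $n$-optimal action. Apply it unless this would raise the total cost incurred so far above $4\bar c(t,n)$. At the first refusal, start a run at that stage.

*Run started at stage $s$.* At stage $t$, do the following.

(a) Let $T\le n$ be the largest integer with $\bar c(s,T)\le\langle\bar c(s,t+1)\rangle$, and propose a $T$-optimal action.

(b) Apply it unless this would raise the cost incurred since stage $s$ above $8\bar c(s,t+1)$. On refusal, start a new run at stage $t$.

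The first proposal of a run costs at most $c(s,T)\le2\bar c(s,s+1)$. It is therefore applied, and the strategy is well defined.

**Theorem 3.2.** *If the window ratio $K$ is finite, Algorithm 3.1 satisfies $J^R(\pi)\le63K\,V^R$ for all $R$.*

*Proof.* Let $\sigma$ be the stage at which the initial phase ends, with $\sigma=n$ if it never does. Cut $[\sigma,n)$ at the marked stages into *blocks* $P$, and put $C=\sum_P\bar c(P)$.

*Step 1: one run.* Consider a run that starts at $s$, in a block with right endpoint $b$. Let $e$ be the minimum of $b$ and one plus the stage of its refusal, with $e=b$ if there is no refusal. Let $F$ be the total cost of its proposals on $[s,e)$, including a refused one, and let $L=\bar c(s,e)$. We claim that
$$\mathbb E[F|\mathcal F_s]\le4\,\mathbb E[L|\mathcal F_s].\tag{3.1}$$

Divide $[s,n)$ into the segments on which $\langle\bar c(s,t+1)\rangle$ is constant. On a segment $[t',T)$ with value $B$, the run proposes $T$-optimal actions, and $c(t',T)\le\bar c(s,T)\le B$. Apply Lemma 2.2(2) with $\Omega_t=\{t<e\}$. Given $\mathcal F_{t'}$, the expected contribution of this segment to $F$ is at most $B\,\mathbf 1\{t'<e\}$.

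If $t'<e$, then $B\le2\bar c(s,t'+1)\le2L$. The non-zero values $B$ are distinct powers of two, so those with $t'<e$ sum to at most $4L$. This proves (3.1).

*Step 2: all runs.* Call a run *internal* if its refusal occurs in the block in which it starts. An internal run has $F>8L$, and its actual cost is at most $F$. A non-internal run contains the last stage of the block in which it starts. Hence at most one non-internal run starts in each block, and each block meets at most two of them.

The event that a run starts at $s$ belongs to $\mathcal F_s$, so (3.1) can be summed over all runs. With $A=\mathbb E\sum_{\rm internal}F$, this gives
$$A\le4\,\mathbb E\sum_{\rm all\ runs}L\le\tfrac12A+4\,\mathbb EC.$$
Thus the internal runs cost at most $8\,\mathbb EC$ in expectation.

A run occupying an interval $I$ costs at most $8\bar c(I)\le8\sum_P\bar c(I\cap P)$. So the non-internal runs cost at most $16C$, and all runs together cost at most $24\,\mathbb EC$ in expectation.

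*Step 3: the initial phase.* Let $N$ be the cost of the proposals of the initial phase at stages before $\tau_1$, including a refused one. Let $S=\sum_i\bar c(\tau_i,\tau_{i+1})$. Lemma 2.2 gives $\mathbb EN\le V^0$ and $\mathbb ES\le2K\Gamma$.

If $\sigma\le\tau_1$, the initial phase costs at most $N$. If $\sigma>\tau_1$, it costs at most $4\bar c(\sigma-1,n)\le4\bar c(\tau_1,n)\le4S$.

If $\sigma<\tau_1$, the first block has $\bar c(P)\le\bar c(\sigma,n)\le N/4$. In every case, the remaining blocks lie in distinct intervals $[\tau_i,\tau_{i+1})$. Hence $C\le N/4+S$, and
$$J(\pi,Q)\le\mathbb E\big[N+4S+24(N/4+S)\big]\le7V^0+56K\Gamma.$$
Lemma 2.1(1) completes the proof. ∎

**Corollary 3.3.** *In a time-invariant model, some deterministic strategy satisfies $J^R(\pi)\le63V^R$ for every sequence of radii. This holds for every finite horizon, and for the infinite horizon when $\alpha<1$.*

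*Proof.* We have $c(s,T)=\alpha^sc(0,T-s)$, which is non-increasing in $s$. Hence $K=1$.

For the infinite horizon, let $\pi_n$ be the strategy for horizon $n$. There are finitely many histories of each length, so a subsequence of $(\pi_n)$ converges pointwise to a deterministic strategy $\pi$. On any fixed number of initial stages, $\pi$ agrees with some $\pi_n$. Its worst-case cost on those stages is at most 63 times the $n$-stage minimax pay-off. Since costs are non-negative, that pay-off is at most the infinite horizon one. Let the number of stages grow. ∎

### 3.2. Arbitrary Finite Horizon Models

When $K$ is large, a restart at the wrong stage can be ruinous. The second strategy instead learns at which future stages it should be prepared to pay.

For a vector of *allowances* $g\in[0,\infty)^n$, define $h^g_n=0$ and
$$a^g_t(x)=\min_u\big\{f_t(x,u)+Q^o_{t+1}h^g_{t+1}\big\},\qquad h^g_t=(a^g_t-g_{t+1})^+.\tag{3.2}$$
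These functions are non-increasing in $g$. Lemma 2.1(2) and backward induction give
$$h^g_t\le w_t+\max_{t\le T\le n}\ \sum_{t<j\le T}(\gamma_j-g_j).\tag{3.3}$$

Let $\lambda_j$ be the largest power of two dividing $j$, and put
$$\mathcal A_t=\{j\le n:\ j-\lambda_j\le t+1<j\},\qquad\Lambda=6d.$$
The set $\mathcal A_t$ has at most one element for each value of $\lambda_j$, so $|\mathcal A_t|\le d$.

**Algorithm 3.4 (Adaptive Allowances).**

*Initialization.* Set $g=0$, and $Y_0(\theta)=0$ for all $\theta\in\Theta$.

*At stage $t$:*

(a) Put $a_t=a^g_t(x_t)$ and $\xi_t=h^g_{t+1}$. Apply a minimizing action in (3.2).

(b) With the nominal kernel of that action, compute
$$D_t(\theta)=\min(a_t,\theta)-Q^o_{t+1}\min(\xi_t,\theta),$$
$$y_t=\sup_{\theta\in\Theta}\big(Y_t(\theta)+D_t(\theta)-\Lambda\theta\big)^+,\qquad Y_{t+1}(\theta)=\big(Y_t(\theta)+D_t(\theta)-y_t\big)^+.$$

(c) Add $y_t/\Lambda$ to $g_j$ for every $j\in\mathcal A_t$.

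The counters record $D_t(\theta)$ rather than paid costs. This matters because nature can make the controller repeat a gamble with a rare large loss many times before any cost is seen.

Since $a_t=f_t+Q^o_{t+1}\xi_t$, Jensen's inequality gives $0\le D_t(\theta)\le\min(a_t,\theta)$. We also put $D_t(0)=0$. By construction $Y_t(\theta)\le\Lambda\theta$. The term defining $y_t$ is therefore at most $\theta$, and it vanishes for large $\theta$, so the supremum is attained. For every interval of stages $I$,
$$\sum_{t\in I}D_t(\theta)\le\Lambda\theta+\sum_{t\in I}y_t.\tag{3.4}$$

For the analysis, put
$$G_j=\Big\langle\sum_{|i-j|<\lambda_j}\gamma_i\Big\rangle,\qquad G=\sum_{j=1}^nG_j.$$
For each value of $\lambda_j$, the ranges of summation are disjoint. Hence $G\le2d\,\Gamma$.

Call $j$ *deficient* at stage $t$ if $j\in\mathcal A_t$ and $g_j<G_j$ at the start of that stage. Let $E_j$ be the set of stages at which $j$ is the deficient index with the largest $\lambda_j$. Put $\eta_t=G_j$ for $t\in E_j$, and $\eta_t=0$ if no index is deficient. Let $E_j^-$ be $E_j$ without its last stage.

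**Lemma 3.5.** *The following hold.*

1) $\xi_t\le M_{t+1}+\eta_t$.

2) *Each $E_j$ is an interval, and $\sum_t|\eta_{t+1}-\eta_t|\le2G$.*

3) $\sum_{t\in E_j^-}y_t\le\Lambda G_j$.

4) *For every interval $I\subseteq E_j$ and every $\theta\in\Theta$ with $\theta\le G_j$, we have $\sum_{t\in I}D_t(\theta)\le(2\Lambda+1)G_j$.*

*Proof.* If $j,j'\in\mathcal A_t$ and $\lambda_j<\lambda_{j'}$, the nesting of dyadic intervals gives
$$[j-\lambda_j,\,j+\lambda_j)\subseteq[j'-\lambda_{j'},\,j').\tag{3.5}$$
In particular $G_j\le G_{j'}$.

1) Use (3.3) at stage $t+1$. Suppose the maximum there is positive and is attained at $T$. Let $j\in(t+1,T]$ have the largest $\lambda_j$. Then $j-\lambda_j\le t+1$ and $j+\lambda_j>T$. So $j\in\mathcal A_t$, and the maximum is at most $G_j-g_j$. Hence $j$ is deficient and the maximum is at most $\eta_t$.

2) By (3.5), the indices of $\mathcal A_t$ with larger $\lambda$ stay the same as long as $j\in\mathcal A_t$. Allowances only grow. So, among these stages, $j$ is deficient on an initial segment, and all those other indices are non-deficient on a final segment. The intersection is $E_j$. The variation bound follows from $\eta_t=\sum_jG_j\mathbf 1\{t\in E_j\}$.

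3) Each $t\in E_j^-$ adds $y_t/\Lambda$ to $g_j$, and $j$ is still deficient at the last stage of $E_j$.

4) Apply (3.4) and part 3 to $I\cap E_j^-$. The last stage contributes at most $\theta$. ∎

**Theorem 3.6.** *In every model with $n$ stages, Algorithm 3.4 satisfies $J^R(\pi)\le80d^2\,V^R$ for all $R$.*

*Proof.* Let $\hat g_j$ be the final value of $g_j$. Put $\hat g_{n+1}=a_n=\eta_n=0$, and define
$$\beta_t=\rho_{t+1}M_{t+1}+\hat g_{t+2}+|\eta_{t+1}-\eta_t|.$$
The allowance $g_{t+2}$ does not change after stage $t$, and $\eta_{t+1}$ is determined at the end of stage $t$. So $\beta_t$ is $\mathcal F_t$-measurable.

Write $\bar\beta=\mathbb E\sum_t\beta_t$ and $\bar y=\mathbb E\sum_ty_t$. Since $|\mathcal A_t|/\Lambda\le1/6$, we have
$$\bar\beta\le\Gamma+2G+\bar y/6.\tag{3.6}$$

*Step 1: a drift inequality.* For $\theta\in\Theta\cup\{\infty\}$, put $m_t(z)=(\min(z,\theta)-\eta_t)^+$. Monotonicity in $g$ gives $a_{t+1}\le\xi_t(x_{t+1})+\hat g_{t+2}$. By Lemma 3.5(1), $0\le m_t(\xi_t)\le M_{t+1}$. Hence (2.4) yields
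$$\mathbb E[m_{t+1}(a_{t+1})|\mathcal F_t]\le Q^o_{t+1}m_t(\xi_t)+\beta_t.$$
Now $m_t(z)=\min(z,\theta)-\min(z,\theta\wedge\eta_t)$, so
$$\mathbb E[m_{t+1}(a_{t+1})|\mathcal F_t]\le m_t(a_t)-D_t(\theta)+B_t(\theta),\qquad B_t(\theta)=D_t(\theta\wedge\eta_t)+\beta_t.\tag{3.7}$$

*Step 2: the cost.* Take $\theta=\infty$, for which $D_t(\infty)=f_t(x_t,u_t)$. We have $a_0=V^0$ and $\eta_t\le G$. Lemma 3.5(4) gives $\sum_tD_t(\eta_t)\le(2\Lambda+1)G$. Summing (3.7), we obtain
$$J(\pi,Q)\le\Xi\quad\text{and}\quad\mathbb Ea_s\le\Xi\ \text{ for all }s,\qquad\text{where }\ \Xi=V^0+(2\Lambda+2)G+\bar\beta.\tag{3.8}$$

*Step 3: false alarms.* Fix $\theta\in\Theta$ and a stage $s$. For $t\ge s$, put
$$X_t=\big(\theta+m_t(a_t)\big)\exp\Big(\frac1{2\theta}\sum_{s\le r<t}\big(D_r(\theta)-2B_r(\theta)\big)\Big).$$
The first factor lies in $[\theta,2\theta]$. By (3.7) and $1+z\le e^z$, its conditional expectation at the next stage is at most its present value times $\exp\big(B_t(\theta)/\theta-D_t(\theta)/(2\theta)\big)$. Hence $X$ is a non-negative supermartingale.

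By the maximal inequality, given $\mathcal F_s$, the sum in the exponent ever reaches $z\theta$ with probability at most $2e^{-z/2}$. Therefore
$$\zeta_{s,\theta}=\Big(\max_t\sum_{s\le r<t}\big(D_r(\theta)-2B_r(\theta)\big)-(\Lambda-1)\theta\Big)^+$$
satisfies $\mathbb E[\zeta_{s,\theta}|\mathcal F_s]\le4\theta e^{-(\Lambda-1)/2}$. Put
$$Z=\sum_s\ \sum_{\theta\in\Theta,\ \theta\le na_s}\zeta_{s,\theta}.$$
By (3.8), and since $n<2^d$ and $d\ge2$,
$$\mathbb EZ\le8n^2e^{-(\Lambda-1)/2}\,\Xi\le\Xi.\tag{3.9}$$

*Step 4: the total of the $y_t$.* Take the last stage $t$ with $y_t>0$ and a maximizing $\theta$. Let $r\le t$ be the last stage with $Y_r(\theta)=0$. The counter is not truncated between $r$ and $t$. So the interval $I=[r,t]$ satisfies
$$\sum_Iy=\sum_ID(\theta)-\Lambda\theta>0.\tag{3.10}$$
Repeat this on the stages before $r$. We obtain disjoint intervals $I$, each with its own $\theta$, that satisfy (3.10) and cover all stages with $y_t>0$.

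By Lemma 3.5(3), the intervals contained in some $E_j^-$ contribute at most $\Lambda G$ in total.

Consider any other interval $I$. Since $D_t(\theta)\le a_t$, (3.10) shows that $I$ has a first stage $s$ with $na_s\ge\theta$. The earlier stages of $I$ contribute at most $\theta$ to $\sum_ID(\theta)$. Thus
$$\sum_Iy\le\zeta_{s,\theta}+2\sum_{t\in I}D_t(\theta\wedge\eta_t)+2\sum_{t\in I}\beta_t.$$
If such an interval meets $E_j$, it contains the first or the last stage of $E_j$. So at most two of them meet $E_j$. By Lemma 3.5(4), the middle terms add up to at most $4(2\Lambda+1)G$. Altogether,
$$\sum_ty_t\le(9\Lambda+4)G+2\sum_t\beta_t+Z.$$

*Step 5: conclusion.* Taking expectations and using (3.8) and (3.9) gives $\bar y\le V^0+(11\Lambda+6)G+3\bar\beta$. Substituting this in (3.6) gives $\bar\beta\le V^0/3+2\Gamma+(11\Lambda/3+6)G$. Hence
$$J(\pi,Q)\le\Xi\le\tfrac43V^0+2\Gamma+(34d+8)G\le\big(68d^2+16d+\tfrac{10}3\big)V^R\le80d^2V^R.\qquad∎$$

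### 3.3. Deterministic Nominal Dynamics

If every nominal kernel is a point mass, a stage is marked exactly when its state differs from the nominal successor. The controller then sees the marks, and one logarithm can be saved.

**Theorem 3.7.** *If the nominal kernels are deterministic, some deterministic strategy satisfies $J^R(\pi)\le(12d+25)V^R$ for all $R$.*

*Proof.* For $\lambda=1,2,4,\dots,2^d$, cut $[0,n)$ at the multiples of $\lambda$ into cells. Let $e_\lambda(t)$ be the right endpoint of the cell containing $t$. For $s<t<n$ and $e=e_\lambda(t)$, put
$$\Delta_\lambda(s,t)=\begin{cases}c(s,t)+c(t,e)-c(s,e)&\text{if }s\text{ and }t\text{ share a cell},\\ c(t,e)&\text{otherwise}.\end{cases}$$
This is non-negative, and $c(t,e)\le\Delta_\lambda(s,t)+c(s,e)$. Define
$$\psi_s(s)=0,\qquad\psi_s(t)=c(s,t)+\sum_\lambda\Delta_\lambda(s,t),\qquad\psi_s(n)=c(s,n).$$
We claim that
$$c(t,t')\le\psi_s(t)+\psi_s(t')\qquad\text{for }s\le t<t'\le n.\tag{3.11}$$
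This is clear for $t=s$. For $t'=n$ it follows by taking $\lambda=2^d$. Otherwise, take the least $\lambda$ for which $t$ and $t'$ share a cell, and let $e$ be its right endpoint. Then $t'$ lies in the right half of that cell and $s$ does not. Hence $\Delta_{\lambda/2}(s,t')=c(t',e)$, and
$$c(t,t')\le c(t,e)\le\Delta_\lambda(s,t)+c(s,t')+c(t',e)\le\psi_s(t)+\psi_s(t').$$

The strategy uses $n$-optimal actions until the first mark, at cost at most $V^0$. After a mark at $s$, let $t_k$ be the last $t\in[s,n]$ with $\psi_s(t)\le2^k$, for $k\in\mathbb Z$. Until the next mark, the strategy uses $t_k$-optimal actions on $[t_{k-1},t_k)$. Up to the last zero $T$ of $\psi_s$ it uses $T$-optimal actions, which cost nothing.

By (3.11), the segment $[t_{k-1},t_k)$ costs at most $3\cdot2^{k-1}$. Let $s'$ be the next mark, or $n$ if there is none. The segment is entered only if $s'>t_{k-1}$, which forces $\psi_s(s')>2^{k-1}$. So the stages in $[s,s')$ cost at most $6\psi_s(s')$.

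For fixed $\lambda$, the terms $\Delta_\lambda(\tau_i,\tau_{i+1})$ with $\tau_{i+1}<n$ telescope within each cell. Their sum is at most
$$\sum_ic\big(\tau_i,\min(\tau_{i+1},e_\lambda(\tau_i))\big)\le\sum_ic(\tau_i,\tau_{i+1}).$$
There are $d+1$ values of $\lambda$. Lemma 2.2(1) now gives $J(\pi,Q)\le V^0+12(d+2)\Gamma$. ∎

**Remark 3.8.** The three theorems used only (2.2). Their strategies therefore satisfy $J(\pi,Q)\le C\,V^{\bar R}$ for *arbitrary* true kernels $Q$, with the same factors $C$. Here $\bar R_t=\mathbb E\|Q_t-Q^o_t\|_{TV}$ is the mean model error actually met at stage $t$.

## 4. Examples

Section 4.1 proves the lower bounds of Section 1.1. Sections 4.2 and 4.3 show that memory, singular measures and the Markov property are all needed.

### 4.1. A Finite Horizon Model with Unbounded Price

**Theorem 4.1.** *Let $k\ge2$ be an integer and let $n\ge2(k^2+1)^{k+1}$. There is a model with $n$ stages, deterministic nominal kernels and window ratio at most $k+1$ whose price is at least $k/5$. Only the radii $0$ and $2$ are needed.*

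*Proof.* *The model.* Form a tree of binary words, rooted at the empty word. A word $z$ has children $z0$ and $z1$ if it has fewer than $k^2$ letters and fewer than $k$ ones. A node is determined by its length and the positions of its ones, so there are at most $(k^2+1)^{k+1}$ nodes.

Traverse the tree depth first, visiting $z0$ before $z1$. Spend one stage $b_z$ on entering $z$ and one stage $e_z$ on leaving it. Pad the horizon to length $n$ with costless one-state stages.

A state at stage $t$ records whether the controller is *insured*. It also records a *debt*, which is either empty or a node $z$ with $b_z<t\le e_z$. Initially the controller is uninsured and has no debt. The nominal rules are as follows.

- At stage $b_z$, an uninsured controller has two actions. It may *accept* at no cost, which replaces its debt by $z$. Or it may *insure* at cost 1, which keeps its debt and makes it insured from then on. An insured controller does nothing.
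- At stage $e_z$, a controller with debt $z$ pays $k$, and its debt becomes empty.

*The window ratio.* Insuring at the first opportunity shows that $c\le k+1$ everywhere. If $[s,T)$ contains no leaving stage, accepting shows that $\bar c(s,T)=0$.

Otherwise, let $e_z$ be its first leaving stage. If $b_z<s$, the insured state with debt $z$ costs $k$. If $b_z\ge s$, an uninsured controller must either insure or pay the debt $z$. In both cases $c(s,T)\ge1$. Hence the window ratio is at most $k+1$.

*Known radii.* For a path $\omega$ from the root to a leaf, let $R^\omega$ equal 2 at the stages $b_z+1$ with $z\in\omega$, and 0 elsewhere. A controller that knows $\omega$, whenever it is uninsured, accepts the nodes of $\omega$ and insures at all others.

At stage $b_z+1$, whatever nature does, the debt is empty, $z$, or an ancestor of $z$. It is therefore not due before $e_z$. So a step of $\omega$ from $z$ to $z0$ costs nothing, and a step to $z1$ costs at most 1. After the leaf is entered, the controller insures at most once and pays at most one debt. Thus
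$$V^{R^\omega}\le2k+1.$$

*Unknown radii.* Draw $\omega$ by appending independent letters, each equal to 1 with probability $1/k$, until a leaf is reached. At each stage $b_z+1$ with $z\in\omega$, nature makes the controller uninsured with debt $z$. Elsewhere it follows the nominal rules.

If $z\in\omega$ is not a leaf, then $b_z+1=b_{z0}$. The controller's decision at this stage is independent of the next letter of $\omega$. Insuring costs 1. Suppose it accepts. With probability $1/k$ the next letter is 1, and nature does not intervene throughout the subtree of $z0$. The debt then stays in that subtree until a payment of $k$ is made, by stage $e_{z0}$ at the latest.

So each step of $\omega$ costs at least 1 in expectation, and different steps are charged to disjoint sets of stages.

The number of ones in $\omega$ is distributed as $\min(B,k)$, where $B$ is binomial with parameters $k^2$ and $1/k$. By Wald's identity, the expected number of steps is
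$$k\,\mathbb E\min(B,k)=k\big(k-\tfrac12\mathbb E|B-k|\big)\ge k\big(k-\tfrac12\sqrt k\big)\ge k^2/2.$$
Hence every strategy has $J^{R^\omega}(\pi)\ge k^2/2$ for some $\omega$. Finally, $k^2/(4k+2)\ge k/5$. ∎

For given $n$, the largest admissible $k$ is $(\frac12-o(1))\ln n/\ln\ln n$. Together with the choice $k=K-1$, this gives the lower bounds in the table of Section 1.1.

### 4.2. An Infinite Horizon Model in Which Stationary Strategies Fail

For a known constant radius, a stationary strategy is minimax [5, 10]. In Corollary 3.3, however, stationary strategies do not suffice, even if randomized and even against the constant radii 0 and 2 alone.

Let $m\ge2$ and $\alpha=1-m^{-4}$. The states are $0,1,2$, the initial state is 1, and state 0 is absorbing and costless. In states 1 and 2, the controller may pay 1 and move to state 1. Alternatively it may pay $m^3$ and advance, from 1 to 2 or from 2 to 0. The minimax pay-off is at most $2m^3$ at radius 0 and at most $m^4$ at radius 2.

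Let a stationary strategy advance with probabilities $p$ and $q$ in states 1 and 2.

- Suppose $\max(p,q)\ge1/(2m^2)$. At radius 2, nature holds the process in the corresponding state from stage 1 on. This costs at least $\alpha m^5/2$.
- Otherwise, under the nominal law, the process is absorbed by stage $t$ with probability at most $tpq\le t/(4m^4)$. The cost is then at least $\sum_t\alpha^t(1-t/(4m^4))\ge3m^4/4$.

In either case the strategy loses a factor of at least $m/4=(1-\alpha)^{-1/4}/4$.

### 4.3. The Role of Singular Measures and of the Markov Property

Take three stages and $m\ge2$. At stage 0, the controller chooses between a safe action of cost 1 and a risky action of cost 0. At stage 1, a coin shows heads with nominal probability $m^{-2}$. At stage 2, a state of cost $m$ is reached exactly when the action was risky and the coin showed heads. Consider two versions.

(a) The state $x_1$ records both the action and the coin, but true kernels must be absolutely continuous with respect to nominal ones.

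(b) The balls are unrestricted, but $x_1$ records only the coin, and the nominal kernel of stage 2 depends on $u_0$. This is a feedback control model in the sense of [14].

In both versions $V^{(0,0)}=1/m$ and $V^{(2,0)}=1$. A strategy that takes the risk with probability $p$ has worst-case costs of at least $1-p$ and $pm$, respectively. So the price is at least $m/2$, which is unbounded although $n=3$.

## 5. Conclusions

For finite Markov control models with non-negative costs, the radii of total variation ambiguity can be left unspecified at a bounded or polylogarithmic multiplicative price. The price is at most 63 in time-invariant models, and its worst-case order is exactly $K$ among models with window ratio at most $K$. For time-varying models with $n$ stages, the worst-case price lies between order $\log n/\log\log n$ and order $\log^2n$. For deterministic nominal dynamics it is determined up to a factor of order $\log\log n$. We have not closed these two gaps, and we have not found the best constant for time-invariant models.
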